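\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\La}{\mathcal{L}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Sym}{\mathbf{Sym}}
\newcommand{\Psd}{\mathbf{Psd}}
\newcommand{\Sd}{\mathbf{Sd}}
\newcommand{\Mon}{\mathbf{Mon}}
\newcommand{\Pac}{\mathbf{Pac}}
\newcommand{\Mb}{\mathbf{Mb}}
\newcommand{\gd}{\mathrm{gd}}
\newcommand{\wdim}{\mathrm{wd}}
\newcommand{\err}{\mathrm{err}}

\title{Characterizing Monotone Learning With and Without Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

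\begin{abstract}
A learner is \emph{monotone} if it never withdraws an element of the target language that it has once conjectured. Dosko\v{c} and K\"otzing found that computable monotone learners in the limit depend on the order of their data. This raises two questions: which classes can be learned monotonically, and for which of them is the order needed? We answer both for learners that have to meet a uniform guarantee, either in the PAC model or in the mistake bound model.

We show that a learnable class is monotonically learnable if and only if it avoids large copies of a single pattern, a \emph{grid}. It is monotonically learnable without the order if and only if it also avoids the sparse versions of this pattern, which we call \emph{webs}. In particular, half-planes cannot be learned monotonically. For grid dimension $d\geq 2$, the worst-case asymptotic error on $n$ examples is $\Theta(d\log n/(n\log\log n))$. Without the order, one achieves either error $O(1/n)$ or no vanishing error at all. Some class is learned monotonically with error $5/(n+1)$ by remembering which positive example came first, yet by no permutation-invariant monotone learner. Thus, the order can be indispensable even when the examples are i.i.d.\ and computation is free.
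\end{abstract}

\section{Introduction}

In \emph{inductive inference}, as founded by \citet{Gold67}, a learner receives more and more data about an unknown language $L$ and answers each datum with a hypothesis. One would like these hypotheses to improve over time. \citet{Jantke91} and \citet{Wiehagen91} made this wish precise. A \emph{strongly monotone} learner may only enlarge its hypothesis. A \emph{monotone} learner ($\Mon$) may also remove elements, provided that they do not belong to $L$. So it can recover from overgeneralization, but whatever it has accepted rightly stays accepted. The same wish arises when deployed classifiers are retrained, where a lost correct prediction is called a \emph{negative flip} \citep{Yan21}.

Monotonicity interacts with memory in an unusual way. A \emph{Gold-style} learner ($\G$) sees the sequence of its data, a \emph{partially set-driven} learner ($\Psd$) only their set and number, and a \emph{set-driven} learner ($\Sd$) only their set. \citet{LZ96} showed that monotone learners of indexed families can need the order when the hypothesis space is constrained. \citet{DK20} showed that computable monotone learners need it even if they may use all programs and only have to converge semantically. These results provide separating classes, but do not say which classes need the order. Moreover, the effect is fragile. It disappears if negative data are given as well \citep{AKS18}, and also if we admit arbitrary learners and hypotheses (Proposition~\ref{prop:limit}).

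In this paper, we show that the effect does not depend on such limitations once the learner may no longer take arbitrarily long, and we determine exactly when it occurs. We give the learner labelled examples and impose one of the two standard uniform guarantees. Under $\Pac$ \citep{Valiant84}, the examples are i.i.d.\ and the error has to vanish uniformly over all targets and distributions. Under $\Mb$ \citep{Littlestone88}, the examples are adversarial and the number of prediction mistakes has to be bounded. Without further restrictions, these criteria are characterized by the VC dimension \citep{BEHW89} and the Littlestone dimension, respectively. We introduce the \emph{grid dimension} $\gd$ and the \emph{web dimension} $\wdim$ and obtain the map in Figure~\ref{fig:map}.

\begin{figure}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
Learners & $\Pac$-learnable iff & $\Mb$-learnable iff\\
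\hline
$\G$ & $\mathrm{VC}<\infty$ & $\mathrm{Ldim}<\infty$\\
\hline
$\G\Mon$ & $\gd<\infty$ & $\mathrm{Ldim}<\infty$ and $\gd<\infty$\\
\hline
$\Sd\Mon$, $\Psd\Mon$, $\Sym\Mon$ & $\wdim<\infty$ & $\mathrm{Ldim}<\infty$ and $\wdim<\infty$\\
\hline
\end{tabular}
\caption{Monotone learning under uniform guarantees. $\Sym$ stands for all permutation-invariant learners. The first line is classical, the other two are shown here. In both columns, the learning power strictly increases from bottom to top.}\label{fig:map}
\end{figure}

The closest earlier work in the PAC model concerns stronger requirements. A strongly monotone learner can never repair a false inclusion, so it has to learn with one-sided error, a model going back to \citet{Natarajan87}; see also \citet{HMVZ26}. \citet{Hanneke16} bounds the error of learning rules whose whole error region shrinks. For the requirement that merely the \emph{expected error} decreases, \citet{BDKMMS22} show that no learning power is lost. We know of no earlier characterization for Wiehagen's requirement in either of our two models.

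In Section~\ref{sec:G}, we characterize Gold-style monotone $\Pac$-learning. The key step is Lemma~\ref{lem:safe}: in the absence of large grids, there always is a generalization that is accurate and whose false elements can later be withdrawn safely. We also find the worst-case rate, which exceeds $1/n$ by a factor of $\log n/\log\log n$. In Section~\ref{sec:Sym}, we turn to learners that ignore the order. Here, the web dimension determines both learnability and the best constant in the rate. Theorem~\ref{thm:sep} separates the two kinds of learners, although the order of an i.i.d.\ sample carries no information about the target. In Section~\ref{sec:Mb}, we treat adversarial data, and we conclude in Section~\ref{sec:concl}.

\section{Language Learning with Uniform Guarantees}

In this section we fix the learning criteria and define the two dimensions.

\subsection{Preliminaries}

A \emph{language} is a subset of $\N$; other countable domains are identified with $\N$. Throughout, $\La$ is a class of languages with at least one non-empty member. A \emph{sample} $\sigma$ is a finite sequence of \emph{examples}, that is, of points labelled positive or negative. We write $\sigma^+$ and $\sigma^-$ for its sets of positive and negative points, $\sigma[i]$ for its first $i$ entries, and $\sigma\subseteq\tau$ if $\tau$ extends $\sigma$. The languages consistent with $\sigma$ and their union are
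\[
V(\sigma)=\{L\in\La\mid \sigma^+\subseteq L,\ \sigma^-\cap L=\emptyset\},\qquad U(\sigma)=\bigcup V(\sigma).
\]

A \emph{learner} $h$ maps samples to subsets of $\N$. As usual for characterizations by dimensions, we do not require computability. Every learner is a $\G$-learner. A $\Sym$-learner is invariant under permutations of the sample, a $\Psd$-learner depends only on $(\sigma^+,\sigma^-,|\sigma|)$, and an $\Sd$-learner only on $(\sigma^+,\sigma^-)$. Each of these kinds is contained in the previous one. The learner is \emph{monotone} on $\La$ if
\[
h(\sigma)\cap L\subseteq h(\tau)\qquad\text{for all }\sigma\subseteq\tau\text{ and }L\in V(\tau).
\]
Hence, it may drop a point only after this point has left $U(\tau)$. Note that $\sigma\mapsto U(\sigma)\cap K(\sigma)$ is monotone whenever the set $K(\sigma)$ grows with $\sigma$.

Given a target $L\in\La$ and a distribution $P$ on $\N$, we let $S_n$ be the first $n$ terms of a sequence of independent draws from $P$, labelled according to $L$. We put
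\[
\err_h(n)=\sup_{L\in\La,\,P}\ \E\, P\big(h(S_n)\,\triangle\, L\big).
\]
The learner $h$ \emph{$\Pac$-learns} $\La$ if $\err_h(n)\to 0$. It makes a \emph{mistake} on the $(i+1)$-st example of $\sigma$ if $h(\sigma[i])$ mislabels it. The mistake is a \emph{false negative} if the example is positive, and a \emph{false positive} otherwise. The learner \emph{$\Mb$-learns} $\La$ if its number of mistakes is bounded over all $\sigma$ with $V(\sigma)\neq\emptyset$. We write, for example, $[\Sd\Mon\Pac]$ for the set of all classes that some monotone $\Sd$-learner $\Pac$-learns.

Besides the minimax theorem and Ramsey's theorem, we use the following weak form of the error bound for consistent hypotheses.

\begin{theorem}[\citealp{BEHW89}]\label{thm:vc}
There is a constant $\kappa_0\geq1$ with the following property. Let $\La$ have VC dimension at most $v$, where $v\geq 1$, let $Q$ be a distribution on some $L\in\La$, and let $D$ be the set of $n\geq0$ independent draws from $Q$. Then
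\[
\E\,\sup\{Q(\N\setminus M)\mid D\subseteq M\in\La\}\leq \kappa_0\sqrt{v/(n+1)}.
\]
\end{theorem}

\subsection{Grids and Webs}

A finite set $B$ is a \emph{star} of $V\subseteq\La$ if each $x\in B$ has a \emph{witness} $L\in V$ with $L\cap B=\{x\}$. This is a one-sided version of the star sets of \citet{HY15}; see also \citet{Hanneke24}. Stars are what a monotone learner has to avoid: having conjectured one, it may be forced to withdraw its points one by one. The following patterns consist of many stars, written as rows.

\begin{definition}
Let $E$ be a finite non-empty set of \emph{cells} $(r,c)$, where $r$ is the \emph{row} and $c$ the \emph{column} of the cell. A \emph{web} of $\La$ assigns to each cell a point $x_{r,c}$ and a language $L_{r,c}\in\La$ such that, whenever $(r,c),(r,c')\in E$,
\begin{enumerate}
\item[(W1)] $x_{r,c'}\in L_{r,c}$ if and only if $c'=c$, and
\item[(W2)] $x_{r',c'}\in L_{r,c}$ for all $(r',c')\in E$ with $r'\neq r$.
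\end{enumerate}
Only non-empty rows and columns are counted. The \emph{degree} of a web is the least number of cells in a row or column. A \emph{grid} of degree $k$ is a web on a full $k\times k$ array. The \emph{grid dimension} $\gd(\La)$ and the \emph{web dimension} $\wdim(\La)$ are the suprema of the degrees of the grids and webs of $\La$, respectively.
\end{definition}

In a grid, $L_{r,c}$ contains all grid points except for the other points of row $r$. A web follows the same rule, with the complete bipartite graph between rows and columns replaced by an arbitrary one. This parallels the step from cubes to pseudo-cubes in multiclass learning \citep{DS14,BCDMY22}. Clearly, $1\leq\gd(\La)\leq\wdim(\La)$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] In a web of degree at least $2$, the points of a column are distinct and lie in a common language of $\La$. In a grid of degree at least $2$, all points are distinct.
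\item[(b)] If a web with $a$ rows and $b$ columns has more than $w(a+b)$ cells, then $\wdim(\La)>w$.
\item[(c)] If $\gd(\La)<k$, then the VC dimension of $\La$ is less than $k^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The language $L_{r,c}$ contains all points of column $c$. The language of any other cell of row $r$ omits $x_{r,c}$, but contains the other points of column $c$ and, in a grid, all points of the other rows. The points of a row are distinct by (W1).

(b) Deleting cells preserves (W1) and (W2). Deleting a row or column with at most $w$ cells also preserves the assumed inequality. Repeating this, we end with a non-empty web of degree greater than $w$.

(c) Any $k^2$ shattered points can be arranged as a grid of degree $k$.
\end{proof}

\section{Characterizing Monotone Learning}

We start with the observation that explains our choice of setting. For this observation only, the learner reads a \emph{text}, that is, a list of all and only the elements of the target, possibly with pauses. It \emph{identifies} $\La$ if, on every text of every $L\in\La$, almost all of its hypotheses equal $L$.

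\begin{proposition}\label{prop:limit}
If a monotone learner identifies a countable class, then so does a monotone set-driven learner.
\end{proposition}

\begin{proof}
Let $h$ identify $\{L_0,L_1,\dots\}$ monotonically. For each $i$, choose an initial part $\sigma_i$ of a text of $L_i$ with $h(\sigma_i)=L_i$. Choose a finite $D_i$ with $\sigma_i^+\subseteq D_i\subseteq L_i$ such that $D_i\not\subseteq L_j$ whenever $j<i$ and $L_i\not\subseteq L_j$. The learner $h'(\sigma)=U(\sigma)\cap\bigcup\{L_i\mid D_i\subseteq\sigma^+\}$ is monotone and set-driven. On a text of $L_j$, its hypotheses eventually contain $L_j$. Every $i$ with $D_i\subseteq L_j$ and $L_i\not\subseteq L_j$ is less than $j$. For each such $i$, extend $\sigma_i$ within $L_j$ to some $\tau_i$ with $h(\tau_i)=L_j$. Monotonicity gives $L_i\cap U(\tau_i)\subseteq L_j$. Thus, $h'$ is correct once $D_j$ and these finitely many $\tau_i^+$ have appeared.
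\end{proof}

So the separation of \citet{DK20} rests on computability. The lower bounds below do not.

\subsection{Gold-Style Learning from Random Data}\label{sec:G}

Our first goal is the following theorem, which combines Theorems~\ref{thm:gridlow} and~\ref{thm:gridup}.

\begin{theorem}\label{thm:G}
We have that $\La\in[\G\Mon\Pac]$ if and only if $\gd(\La)<\infty$.
\end{theorem}

For necessity, we follow the usual pattern of separations in inductive inference: wait for a generalization, then make the learner revoke it. On large grids, this succeeds with probability close to one.

\begin{theorem}\label{thm:gridlow}
Let $\gd(\La)=\infty$, let $h$ $\Pac$-learn $\La$ and let $\gamma>0$. Then there are $L\in\La$, a distribution $P$, a point $x\in L$ and $m<n$ such that $x\in h(S_m)\setminus h(S_n)$ with probability at least $1-4\gamma$.
\end{theorem}

\begin{proof}
Choose, in this order, positive integers $m$ with $\err_h(m)\leq\gamma$, $a\geq m/\gamma$, $n>m$ with $\err_h(n)\leq\gamma/a$, and $b\geq n/\gamma$. From a large grid, take rows $0,\dots,a$ and columns $0,\dots,b$. Let $P$ be uniform on the $ab$ points $x_{r,c}$ with $r,c\geq1$, and pick one of them, $x=x_{r,c}$, uniformly and independently of the sample. We run $h$ on the same draws from $P$ under three targets.

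The language $L_{0,0}$ contains the support of $P$. Under this target, $x\notin h(S_m)$ has probability at most $\gamma$. The language $L_{r,0}$ omits from the support exactly row $r$, which has mass $1/a$. Under this target, $x\in h(S_n)$ has probability at most $a\cdot\err_h(n)\leq\gamma$. Now consider the target $L_{r,c}\ni x$. Its first $m$ labels agree with those of $L_{0,0}$, except with probability at most $m/a\leq\gamma$. Its first $n$ labels agree with those of $L_{r,0}$ unless $x$ is drawn, which has probability at most $n/(ab)\leq\gamma$. So the claim holds on average over $(r,c)$ and, hence, for some $(r,c)$.
\end{proof}

The proof also applies to randomized learners, using the same coins in all three runs.

For sufficiency, we need a generalization that contains no large star and is nearly as inclusive as the consistent languages. We obtain it by a nearly unanimous vote with suitable weights. The weights come from the principle that digraphs without large independent sets have small fractional dominating sets \citep{HLNT18}, of which we prove the simple version we need.

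\begin{lemma}\label{lem:safe}
Let $\gd(\La)<k$ and $\emptyset\neq V\subseteq\La$. Then there is a set $C(V)\subseteq\N$ such that
\begin{enumerate}
\item[(i)] every star of $V$ contained in $C(V)$ has fewer than $k$ points, and
\item[(ii)] $Q(\N\setminus C(V))\leq k^4\sup_{M\in V}Q(\N\setminus M)$ for every distribution $Q$ on $\N$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each star $B$ of $V$ with $k$ points, fix its $k$ witnesses. Say that $B$ \emph{cuts} $B'$ if some witness of $B$ omits a point of $B'$. In any list of $k$ such stars, repetitions allowed, some entry cuts another entry, since otherwise they would be the rows of a grid of degree $k$.

Consider a finite non-empty family $\mathcal{S}$ of such stars and any distribution on $\mathcal{S}$. Drawing $k$ stars independently and taking a union bound over the ordered pairs, we see that one random star cuts an independent one with probability at least $k^{-2}$. So some fixed star cuts a random one with at least this probability. By the minimax theorem, there is a random $B\in\mathcal{S}$ that cuts every fixed $B'\in\mathcal{S}$ with probability at least $k^{-2}$. Let $M$ be a uniformly chosen witness of this $B$ and put $f(x)=\Pr[x\notin M]$. Then
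\begin{equation}\label{eq:cut}
\sum_{x\in B'}f(x)\geq k^{-3}
\end{equation}
for all $B'\in\mathcal{S}$.

Let $\mathcal{F}$ be the closed convex hull, in the compact space $[0,1]^\N$, of the indicator functions of the sets $\N\setminus M$ with $M\in V$. Each condition~\eqref{eq:cut} is closed, and any finitely many of them can be met in $\mathcal{F}$. Thus, some $f\in\mathcal{F}$ satisfies~\eqref{eq:cut} for all stars $B'$ of $V$ with $k$ points. Let $C(V)=\{x\mid f(x)<k^{-4}\}$. As subsets of stars are stars, (i) follows. The map $f\mapsto\sum_x Q(x)f(x)$ is linear and continuous on $[0,1]^\N$, so on $\mathcal{F}$ it is at most $\sup_{M\in V}Q(\N\setminus M)$. Markov's inequality gives (ii).
\end{proof}

The learner now commits to such a set from time to time. Each commitment costs $O(d/n)$ in false positives at all later times $n$, so commitments have to be rare. From now on, let $\lambda(n)=\ln n/\ln\ln n$ for $n\geq16$.

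\begin{theorem}\label{thm:gridup}
There is a constant $\kappa$ such that every class with $\gd(\La)=d<\infty$ has a monotone learner $h$ with
\[
\err_h(n)\leq\kappa\cdot\frac{d\,\lambda(n)+d^{10}\sqrt{\lambda(n)}}{n}\qquad\text{for all }n\geq16.
\]
\end{theorem}

\begin{proof}
Let $k=d+1$ and $C(\emptyset)=\emptyset$. Put $\rho_j=1+\lceil j^{1/4}\rceil$, $\ell_j=\rho_1\cdots\rho_j$ and $n_j=\ell_1+\dots+\ell_j$, with $\ell_0=1$ and $n_0=0$. Note that $n_j\leq2\ell_j$. Let $J(n)$ be the largest $j$ with $2n_j\leq n$. We consider the monotone learner
\[
h(\sigma)=U(\sigma)\cap\bigcup_{j=1}^{J(|\sigma|)}C\big(V(\sigma[n_j])\big).
\]
Fix $L$, $P$ and $n$, and write $J=J(n)$, $C_j=C(V(S_{n_j}))$ and $K_j=C_1\cup\dots\cup C_j$. From $(J!)^{1/4}\leq\ell_J\leq n$ we get $J=O(\lambda(n))$.

We first bound the false positives, using a leave-one-out argument as in \citet{HLW94}. Fix $1\leq j\leq J$ and condition on $S_{n_j}$. The remaining examples of $S_{n+1}$ are i.i.d., and there are at least $n/2$ of them. Call one of them \emph{critical} if its point lies in $C_j\setminus L$ and in some language of $\La$ consistent with the other $n$ examples of $S_{n+1}$. This language omits the points of all other critical examples, as these are negative. So the critical points are distinct and form a star of $V(S_{n_j})$ within $C_j$. By (i), there are at most $d$ of them, and by symmetry the last example is critical with probability at most $2d/n$. This probability equals $\E\,P(C_j\cap U(S_n)\setminus L)$. Summing over $j$, we obtain
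\begin{equation}\label{eq:fp}
\E\,P(h(S_n)\setminus L)\leq 2dJ/n.
\end{equation}

For the false negatives, we condition on the part of the target not yet covered, in the manner of \citet{Hanneke16}. Let $p_j=P(L\setminus K_j)$ and $A=\kappa_0^2k^{10}$. Condition on $S_{n_{j-1}}$, suppose $p_{j-1}>0$, and let $Q$ be $P$ conditioned on $L\setminus K_{j-1}$. Then $p_j=p_{j-1}Q(\N\setminus C_j)$. Let $Z$ count the next $\ell_j$ examples that fall into $L\setminus K_{j-1}$. Given $Z$, these are independent draws from $Q$, and every language in $V(S_{n_j})$ contains them. By (ii), Theorem~\ref{thm:vc} and Lemma~\ref{lem:basic}(c), the expectation of $Q(\N\setminus C_j)$ given $Z$ is at most $\sqrt{A/(Z+1)}$. As $Z$ is binomial, $\E[1/(Z+1)]\leq1/(\ell_jp_{j-1})$. Jensen's inequality yields
\[
\E[p_j\mid S_{n_{j-1}}]\leq\sqrt{A\,p_{j-1}/\ell_j},
\]
which also holds if $p_{j-1}=0$. We claim that $\E\,p_j\leq A\rho_{j+1}/\ell_j$. This is clear for $j=0$, and inductively
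\[
\E\,p_j\leq\sqrt{\frac{A}{\ell_j}\cdot\frac{A\rho_j}{\ell_{j-1}}}=\frac{A\rho_j}{\ell_j}\leq\frac{A\rho_{j+1}}{\ell_j}.
\]
Since $L\subseteq U(S_n)$ and $n<2n_{J+1}\leq4\rho_{J+1}\ell_J$, we get
\[
\E\,P(L\setminus h(S_n))=\E\,p_J\leq4A\rho_{J+1}^2/n=O\big(d^{10}\sqrt{\lambda(n)}/n\big).
\]
Together with~\eqref{eq:fp}, this proves the theorem.
\end{proof}

The characterization is easy to apply, and it rules out some very simple classes.

\begin{corollary}
Unions of two intervals of $\N$ are in $[\G\Mon\Pac]$. Unions of three intervals are not, and neither are the half-planes in $\mathbb{Q}^2$.
\end{corollary}

\begin{proof}
In a grid of degree at least $3$ on $\N$, some row contains neither the least nor the greatest grid point. The language of an inner point of this row needs three intervals. Conversely, if the rows are consecutive blocks of numbers, then three intervals realize grids of every degree.

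For half-planes, fix $k$ and let $g_r(u)=r^2+2r(u-r)-(u-r)^2$. For $1\leq r,c\leq k$, let $x_{r,c}$ be the point on the graph of $g_r$ at $u=r+c\delta$, and let $L_{r,c}$ be the closed half-plane above the tangent at this point. As $g_r$ is strictly concave, (W1) holds. For $\delta\to0$, this tangent tends to the line $u\mapsto r^2+2r(u-r)$, and $x_{r',c'}$ tends to $(r',r'^2)$, which lies $(r-r')^2$ above that line. So (W2) holds for small rational $\delta>0$.
\end{proof}

Next, we show that the leading term in Theorem~\ref{thm:gridup} is optimal in both $n$ and $d$. The idea is to force a new overgeneralization on each of about $\lambda(n)$ time scales, such that all wrongly included points together form a star.

\begin{theorem}\label{thm:rate}
For every $d\geq2$, there is a class with grid dimension $d$ on which every monotone learner $h$ satisfies
\[
\limsup_{n\to\infty}\ \frac{n\cdot\err_h(n)}{\lambda(n)}\geq\frac{d-1}{16}.
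\]
\end{theorem}

\begin{proof}
Let $b=d-1$. The points are the pairs $(\alpha,y)$, where $\alpha$ is a finite sequence of $b$-element subsets of $\N$ and $y\in\N$. Such a point has \emph{level} $|\alpha|+1$. For $\alpha=(A_1,\dots,A_s)$, let
\[
L_\alpha=\{(\alpha[i-1],y)\mid1\leq i\leq s,\ y\notin A_i\},\qquad H_\alpha=\{(\alpha[i-1],y)\mid1\leq i\leq s,\ y\in A_i\}.
\]
We call the points of $H_\alpha$ \emph{holes}. Let $\La$ consist of all $L_\alpha\cup Z$ with $|\alpha|\geq1$, $Z\subseteq H_\alpha$ and $|Z|\leq1$.

Any $d$ disjoint sets of $d$ points of level $1$ are the rows of a grid. Conversely, consider a grid of degree $k\geq3$, and let $(\beta,y)$ be a grid point of maximal level, say in row $3$. All languages of rows $1$ and $2$ contain it, so they stem from proper extensions of $\beta$. As row $1$ is contained in $L_{2,1}$, the first components of its points are initial parts of $\beta$, and at most one of its points lies in $H_\beta$. Choose $c$ such that no point of row $1$ other than $x_{1,c}$ lies in $H_\beta$. These $k-1$ points are omitted by $L_{1,c}$, so they are holes of this language with first component $\beta$. Thus, $k-1\leq b$, and $\gd(\La)=d$.

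Let $h$ be monotone. We may assume that the limit superior is finite. For large $N$ and $R=\lceil\ln N\rceil$, we then have $\err_h(n)\leq R/n$ for all $1\leq n\leq N$. Put
\[
q=512R,\qquad s=\Big\lfloor\frac{\ln N}{2\ln q}\Big\rfloor-1,\qquad t_i=16Rq^i=q^{i+1}/32\quad(1\leq i\leq s).
\]
Then $t_i\leq\sqrt N$ and $s=(1/2-o(1))\lambda(N)$. Let $W=\{1,\dots,2N+b\}$, and let $\alpha=(A_1,\dots,A_s)$ consist of independent uniform $b$-element subsets of $W$. The target is $L_\alpha$. For each $i$, the distribution spreads mass $q^{-i}$ evenly over the $2N$ points $(\alpha[i-1],y)$ with $y\in W\setminus A_i$. It gives mass $1/(4N)$ to each hole and the remaining mass to the positive point $(\alpha[0],0)$.

Fix $i$, and let $z$ be a uniformly chosen hole of level $i$. Let $G$ be the event that $S_{t_i}$ contains no hole and no point of level greater than $i$. For large $N$,
\[
\Pr[\neg G]\leq2t_iq^{-i-1}+sb/(4\sqrt N)\leq1/8.
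\]
Condition on $\alpha[i-1]$ and on a value of $S_{t_i}$ for which $G$ holds. Let $W'$ be the set of all $y\in W$ such that $(\alpha[i-1],y)$ does not occur in this sample. The sample has the same probability under all continuations of $\alpha[i-1]$ with $A_i\subseteq W'$, and probability zero under the others. So $A_i$ is a uniform $b$-element subset of $W'$. Let $f$ be the fraction of $y\in W'$ with $(\alpha[i-1],y)\notin h(S_{t_i})$. Then $z\notin h(S_{t_i})$ has conditional probability $f$, while the conditional expected error is at least
\[
f\cdot(|W'|-b)\cdot q^{-i}/(2N)\geq fq^{-i}/2.
\]
Removing the conditioning, we obtain $\Pr[G\wedge z\notin h(S_{t_i})]\leq2q^iR/t_i=1/8$. Hence, $z\in h(S_{t_i})$ with probability at least $3/4$.

The point $z$ occurs in $S_N$ with probability at most $1/4$. If it does not occur, then $L_\alpha\cup\{z\}\in V(S_N)$, and $h$ cannot have dropped $z$. Thus, $z\in h(S_N)$ with probability at least $1/2$. Summing over all $sb$ holes, we get $\err_h(N)\geq sb/(8N)=(b/16-o(1))\lambda(N)/N$.
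\end{proof}

\subsection{Order-Free Learning from Random Data}\label{sec:Sym}

The learner of Theorem~\ref{thm:gridup} commits on a few initial parts of its sample. A learner that does not know the order has to honour the commitments of \emph{all} subsamples, as any of them may have come first. We show that webs capture this additional burden.

\begin{theorem}\label{thm:Sym}
We have that
\[
[\Sd\Mon\Pac]=[\Psd\Mon\Pac]=[\Sym\Mon\Pac]=\{\La\mid\wdim(\La)<\infty\}.
\]
If $\wdim(\La)=w<\infty$, then some monotone $\Sd$-learner has $\err_h(n)\leq4w/(n+1)$ for all $n$, and every monotone $\Sym$-learner has $\sup_n n\cdot\err_h(n)\geq(w-4)/32$.
\end{theorem}

We build the learner from \emph{rules} $(D,x)$, where $D$ is a finite set and $x$ a point. The rule says to conjecture $x$ once all of $D$ has been seen positively. Every set $F$ of rules yields the monotone $\Sd$-learner
\[
h_F(\sigma)=U(\sigma)\cap\big(\sigma^+\cup\{x\mid(D,x)\in F\text{ for some }D\subseteq\sigma^+\}\big).
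\]
A finite set $\Lambda$ of rules is a \emph{conflict} if each $(D,x)\in\Lambda$ has a \emph{witness} in $\La$ that contains $x$, includes $D'$ for all $(D',x')\in\Lambda$, and omits $x'$ for all other $(D',x')\in\Lambda$. We need enough rules to generalize, but no large conflict. Selecting them resembles the orientation of one-inclusion graphs \citep{HLW94} and the monotone compression schemes of \citet{BHMSY19}. We do it by duality.

\begin{lemma}\label{lem:select}
Let $g,N\geq1$, and let $\mathcal{B}$ be a family of sets of $N$ rules each, called \emph{bundles}. Then one of the following holds.
\begin{enumerate}
\item[(a)] Some set $F$ of rules meets every bundle and includes no conflict of more than $gN$ rules.
\item[(b)] There is a finite non-empty set of cells, each carrying a rule, such that every column consists of $N$ cells carrying a bundle, the rules in every row are distinct and form a conflict, and there are more than $g$ times as many columns as rows.
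\end{enumerate}
\end{lemma}

\begin{proof}
For (a), we have to choose one rule from each bundle, and any violation involves only finitely many choices. By compactness, we may therefore assume $\mathcal{B}$ to be finite. A \emph{selection} is an injective partial function $s$ on $\mathcal{B}$, with $s(B)\in B$, whose range is a conflict. Consider the game in which the minimizer picks a distribution $a_B$ on each bundle $B$, the maximizer picks a selection $s$, and the payoff is $\sum_{B\in\mathrm{dom}(s)}a_B(s(B))$.

If the value is at most $g$, fix optimal $a_B$ and choose from each bundle a rule of weight at least $1/N$. Every conflict among the chosen rules is the range of a selection that only uses these choices. So it has at most $gN$ rules, and (a) holds.

Otherwise, by the minimax theorem, some mixed strategy of the maximizer guarantees more than $g$. By continuity, we may take it to be rational, that is, uniform on a list $s_1,\dots,s_M$. This means that
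\[
\sum_{B\in\mathcal{B}}n_B>gM,\qquad\text{where }n_B=\min_{\varrho\in B}|\{r\mid s_r(B)=\varrho\}|.
\]
Create $n_B$ columns for each $B$. For each $\varrho\in B$, match these columns with $n_B$ distinct rows $r$ satisfying $s_r(B)=\varrho$, and put $\varrho$ into the resulting cells. Row $r$ receives at most one cell per bundle $B$, and this cell carries $s_r(B)$. Hence, (b) holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Sym}]
We begin with the upper bound. For each set $T$ of $2w$ points contained in a language of $\La$, take the bundle $\{(T\setminus\{x\},x)\mid x\in T\}$. Apply Lemma~\ref{lem:select} with $g=1$, and suppose that (b) holds. Give each cell with rule $(D,x)$ the point $x$ and its witness for the conflict in its row. Then (W1) holds, and so does (W2), because $D$ consists of the other points of the column. This web has $2w$ cells per column and more columns than rows, which contradicts Lemma~\ref{lem:basic}(b). So we obtain $F$ as in (a), with conflicts of at most $2w$ rules.

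Take $n+1$ examples labelled by some $L\in\La$, and call one of them \emph{critical} if $h_F$, given the other $n$, mislabels it. The critical positive examples have distinct points. There are fewer than $2w$ of them, since otherwise a rule of $F$ would derive one from the others. For each critical negative example with point $x$, there is a rule $(D,x)\in F$ such that $D$ consists of positive points of the sample, and there is a language of $\La$ that contains $x$ and is consistent with all other examples. These rules are distinct and form a conflict, so there are at most $2w$ of them. By symmetry, the last example of $S_{n+1}$ is critical with probability at most $4w/(n+1)$, as claimed.

For the lower bound, let $h$ be a monotone $\Sym$-learner, let $m\geq1$ satisfy $\err_h(m)\leq1/4$, and consider a web of degree $k\geq4m$. Call a cell $e$ \emph{forced} if $x_e\in h(\sigma_e)$ for some sample $\sigma_e$ of $m$ positive examples taken from the other points of its column. By Lemma~\ref{lem:basic}(a), we may run $h$ on the uniform distribution over a column, with all points positive. A random point of the column lies in $h(S_m)$ without occurring in $S_m$ with probability at least $1-1/4-m/k\geq1/2$. So at least half of the cells of every column are forced. Consequently, some row has at least $k/2$ forced cells.

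Let $e_0$ be one of them and $I$ the set of the others, and put $u=|I|\geq k/2-1\geq k/4$ and $n=4um^3$. The target is $L_{e_0}$. Let $P$ give mass $1/(4n)$ to each $x_e$ with $e\in I$, and spread the rest, which is at least $1/2$, evenly over the $um$ entries of the samples $\sigma_e$ with $e\in I$. By (W2), these entries lie in all languages of the row.

Fix $e\in I$ and cut $S_n$ into $m$ blocks of equal length. The $i$-th block misses the $i$-th entry of $\sigma_e$ with probability at most $\exp(-2m)$, and $m\exp(-2m)\leq1/4$. Also, $x_e$ occurs in $S_n$ with probability at most $1/4$. So, with probability at least $1/2$, some permutation of $S_n$ extends $\sigma_e$ and $L_e\in V(S_n)$. In this case, $x_e\in h(S_n)$ by monotonicity and symmetry, although $x_e\notin L_{e_0}$. Therefore,
\begin{equation}\label{eq:symlow}
\err_h(n)\geq\frac{u}{8n}=\frac1{32m^3}\qquad\text{and}\qquad n\cdot\err_h(n)\geq\frac k{32}.
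\end{equation}
If $\wdim(\La)=\infty$, then $n\geq k$ can be arbitrarily large for fixed $m$, so $h$ does not $\Pac$-learn $\La$. If $w$ and $R=\sup_n n\cdot\err_h(n)$ are finite, take $m=\lfloor4R\rfloor+1$. Then $w<4m$ or, by~\eqref{eq:symlow}, $w\leq32R$. In both cases, $w\leq32R+4$.
\end{proof}

In particular, no monotone $\Sym$-learner $\Pac$-learns a class from Theorem~\ref{thm:rate}, as the class would then admit the rate $O(1/n)$. The next theorem shows that the order is needed even for classes that are very easy to learn with it.

\begin{theorem}\label{thm:sep}
There is a class $\La$ with $\wdim(\La)=\infty$ that has a monotone learner $h$ making at most $4$ mistakes and satisfying $\err_h(n)\leq5/(n+1)$. This learner depends only on $\sigma^+$, $\sigma^-$ and the first positive example.
\end{theorem}

\begin{proof}
The points are the pairs $(p,i)$, where $p$ is a finite sequence of numbers and $i$ a position in $p$. The \emph{line} $\ell(p,i)$ consists of the sequences of the same length that differ from $p$ at most at position $i$. Let $\La$ consist of the languages
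\[
L_{p,i}=\{(p,i)\}\cup\{(q,j)\mid q\in\ell(p,i),\ j\neq i\}.
\]
For $k\geq2$, take the sequences $p\in\{1,\dots,k\}^k$ as columns and the lines through them as rows. Give the cell $(\ell(p,i),p)$ the point $(p,i)$ and the language $L_{p,i}$. This is a web of degree $k$.

The learner outputs $(K\cup\sigma^+)\setminus\sigma^-$, where $K$ is initially empty. On the first positive example, with first component $p$, it adds all points $(p,j)$ to $K$. A positive example with another first component reveals the line $\ell$ and the position $i$ of the target. The learner then adds all $(q,j)$ with $q\in\ell$ and $j\neq i$. It is monotone, as it only drops points that were labelled negative.

On the target $L_{p^*,i}$, a mistake can only occur on (1) the first positive example, (2) the first positive example with a first component other than $p$, (3) the first occurrence of $(p^*,i)$, or (4) the first occurrence of $(p,i)$, if this point is negative. By symmetry, the last example of $S_{n+1}$ is of the first three kinds with probability at most $1/(n+1)$, $2/(n+1)$ and $1/(n+1)$, respectively. For the fourth kind, condition on the multiset of examples and on the relative order of the positive ones. This fixes $p$, and a negative example that occurs just once comes last with probability $1/(n+1)$.
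\end{proof}

\subsection{Learning from Adversarial Data}\label{sec:Mb}

Lastly, we show that the same two patterns govern learning with a bounded number of mistakes. For Gold-style learners, this is a criterion of inductive inference in another form. By feeding a learner only those data that it currently mislabels, one turns a mistake bound into a bound on the mind changes of a consistent learner, and monotonicity is preserved. Conversely, a consistent learner changes its mind after each mistake.

A \emph{ladder} of length $t$ consists of points $z_1,\dots,z_t$ and languages $M_1,\dots,M_t\in\La$ such that $z_j\in M_i$ for $j<i$ and $z_j\notin M_i$ for $j>i$. In a ladder of length $2^{t+1}$, the languages with even index induce $2^t$ different thresholds on the points with odd index, so binary search forces $t$ mistakes. Hence, the ladders of a class in $[\G\Mb]$ have bounded length. Our use of Ramsey's theorem to find either a star or a ladder follows \citet{LKFS22}.

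\begin{theorem}\label{thm:MbG}
We have that $\La\in[\G\Mon\Mb]$ if and only if $\La\in[\G\Mb]$ and $\gd(\La)<\infty$.
\end{theorem}

\begin{proof}
Let $h$ be monotone with at most $b$ mistakes, and suppose there is a grid of degree $k=b+2$. As long as the hypothesis omits a point of rows $1,\dots,k-1$, present it as a positive example. This is consistent with $L_{k,1}$, so it stops after at most $b$ steps. Now some row $r<k$ is contained in the hypothesis, although none of its points was presented. Present $x_{r,1},\dots,x_{r,k-1}$ as negative examples, which is consistent with $L_{r,k}$. Just before $x_{r,c}$ is presented, $L_{r,c}$ is still consistent, so $h$ has kept $x_{r,c}$. This gives $b+1$ mistakes, a contradiction.

Conversely, let $\gd(\La)<k$ and let $\La$ have no ladder of length $\theta$. The learner outputs $U(\sigma)\cap K$, where $K$ is initially empty. After its $s$-th false negative $x_s$, it adds $C_s=C(V_s)$ to $K$, where $V_s$ is the set of languages consistent with the sample so far. This learner is monotone.

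Let $x_1,\dots,x_T$ be the false negatives. All languages in $V_s$ contain $x_1,\dots,x_s$, and $x_u\notin C_s$ for $u>s$. Start with $Z_0=\{1,\dots,T\}$. Given $Z_{i-1}$ with at least two elements, let $s_i$ be its minimum. We apply Lemma~\ref{lem:safe}(ii) to the distribution of $x_u$ for uniform $u\in Z_{i-1}\setminus\{s_i\}$. It yields some $M_i\in V_{s_i}$ that omits $x_u$ for at least $(|Z_{i-1}|-1)/k^4$ of these $u$; let $Z_i$ be their set. The points $x_{s_i}$ and the languages $M_i$ form a ladder. So the process ends within $\theta$ steps, which bounds $T$ in terms of $k$ and $\theta$.

It remains to bound, for each $s$, the false positives $y_1,y_2,\dots\in C_s$ that occur after $C_s$ was added. Each $y_t$ lies in some $M_t\in V_s$ that omits $y_1,\dots,y_{t-1}$. Colour a pair $t<u$ according to whether $y_u\in M_t$. A homogeneous set yields either a ladder, read backwards, or a star of $V_s$ within $C_s$. Both have bounded size, so Ramsey's theorem gives the bound.
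\end{proof}

Without the order, we need rules that derive a point from the \emph{earlier} points of any long sequence. This only gives one half of (W2), and we obtain the other half from the absence of long ladders.

\begin{theorem}\label{thm:MbSym}
We have that
\[
[\Sd\Mon\Mb]=[\Psd\Mon\Mb]=[\Sym\Mon\Mb]=\{\La\in[\G\Mb]\mid\wdim(\La)<\infty\}.
\]
\end{theorem}

\begin{proof}
Let $h$ be a monotone $\Sym$-learner with at most $b\geq1$ mistakes, and consider a web of degree $k\geq2b$. Define forced cells as in the proof of Theorem~\ref{thm:Sym}, now with $\sigma_e$ of any length. If we present the points of a column as positive examples, each cell that is not forced causes a mistake. So at least half of every column is forced, and some row has at least $k/2$ forced cells $e$. Present all their samples $\sigma_e$, and then all but one of their points $x_e$ as negative examples. Just before $x_e$ is presented, $L_e$ is consistent and some permutation of the sample extends $\sigma_e$. So each of these points causes a mistake, and $k\leq2b+2$.

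Conversely, let $\wdim(\La)=w$ and let $\La$ have no ladder of length $\theta$. Put $m=4w$. Choose $R$ such that every colouring of the pairs of an $R$-element set with $m+1$ colours has a homogeneous set of size $\max\{m,\theta\}$, and let $N=4R$. For each sequence $x_1,\dots,x_N$ of distinct points from a language of $\La$, take the bundle of the rules $(\{x_1,\dots,x_{t-1}\},x_t)$ with $1\leq t\leq N$. We apply Lemma~\ref{lem:select} with $g=m$.

Suppose that (b) holds with $z$ columns and, thus, fewer than $z/m$ rows. Give each cell its point and witness as before. Cut every row into new rows of exactly $m$ cells. This leaves fewer than $z$ cells over in total, which we delete. Now consider a column, stemming from $x_1,\dots,x_N$. Colour a pair $t<u$ of its remaining positions with the least $i$ such that the $i$-th language in the new row of position $t$ omits $x_u$, and with $0$ if there is no such $i$. All languages of this row contain $x_1,\dots,x_{t-1}$, so a homogeneous set of colour $i\geq1$ yields a ladder. Hence, any $R$ positions include a homogeneous set of size $m$ and colour $0$. Split off such sets as new columns until fewer than $R$ positions are left, and delete these.

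The result is a web. Indeed, (W1) is inherited from the conflicts, and (W2) holds for earlier positions by the choice of the rules and for later positions by colour $0$. It has more than $zN-zR=3zN/4$ cells, at most $zN/m$ rows and at most $zN/m$ columns. As $2wzN/m=zN/2$, this contradicts Lemma~\ref{lem:basic}(b).

So we obtain $F$ as in (a). The false negatives of $h_F$ are distinct points of the target. There are fewer than $N$ of them, since otherwise a rule of $F$ would derive one from the earlier ones. For each of the false positives $y_1,y_2,\dots$, choose the responsible rule $(D_t,y_t)\in F$ and a language $M_t\ni y_t$ of $\La$ consistent with the preceding examples. We may assume that $F$ only contains rules from bundles, so $|D_t|<N$. The language $M_t$ includes $D_1,\dots,D_t$ and omits $y_1,\dots,y_{t-1}$. Colour a pair $t<u$ with $N$ if $y_u\in M_t$. Otherwise, colour it with the least $i$ such that $M_t$ omits the $i$-th smallest element of $D_u$, and with $0$ if $D_u\subseteq M_t$. A homogeneous set of colour $N$ yields a ladder when read backwards. One of colour $1\leq i<N$ yields a ladder after removing its first index. One of colour $0$ is a conflict in $F$. All of these have bounded size, so Ramsey's theorem bounds the number of false positives.
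\end{proof}

This completes Figure~\ref{fig:map}. Theorem~\ref{thm:sep} separates its two lower lines in both columns. The two upper lines are separated by the infinite grid, that is, by the languages $\{(r',c')\in\N^2\mid r'\neq r\vee c'=c\}$ with $r,c\in\N$. A learner that drops a row on its first negative example and retains all positive examples makes at most two mistakes on this class, so its VC dimension is finite as well.

\section{Conclusion and Future Work}\label{sec:concl}

Under uniform guarantees, a learnable class forces the learner to withdraw correct conjectures exactly if it contains arbitrarily large grids. Among the remaining classes, the order of the data is needed exactly for those with webs of arbitrarily large degree. Both statements hold for random as well as adversarial data. The dependence on order that \citet{DK20} found for computable learners thus has a purely combinatorial counterpart.

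Our general learners need not be computable, and we do not characterize computable monotone learning in the limit. It would be interesting to find effective versions of grids and webs that do. On the quantitative side, our mistake bounds come from Ramsey's theorem, and we leave open whether they can be made polynomial in the dimensions involved. We also do not know which rates between $1/n$ and $\lambda(n)/n$ occur for individual classes.

\end{document}
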